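# Exactly Sparse Variational Bayes via a Common Center of Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous shrinkage priors quantify uncertainty but do not set coefficients to zero. Wycoff et al. (2022) argued that Kullback–Leibler Variational Bayes with continuous distributions cannot do so either. We show that it can, with the prior and the divergence unchanged. We relax the mean-field family, requiring only that the coefficients be symmetric about one common center given the local scales. We first prove that, in linear regression, this center is zero with positive probability if and only if the squared Hellinger distance between the prior and its translate grows at least linearly. The half-Cauchy hyperprior lies exactly on the boundary. We then show that, for convex or Lipschitz losses, an oracle normal approximation to the posterior implies exact variable selection by the global variational optimum. Finally, we treat high-dimensional regression under the horseshoe prior. Under design and signal conditions, the optimum has exactly the true support and its divergence from the whole posterior tends to zero, while mean-field inference has divergence at least of the order of the dimension. For Gaussian designs this holds down to the information-theoretic signal constant, and for sufficiently sparse signals proximal gradient descent finds the global optimum.

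## 1 Introduction

**The Inferential Problem:** Let $\mathcal L(\beta)$ be a negative log-likelihood on $\mathbb R^P$. Give each $\beta_p$ a prior with inverse scale $\tau\lambda_p$, where $\tau$ is global and $\lambda_p$ has a hyperprior. Variational Bayes (VB) approximates the posterior $\Pi$ of $(\beta,\lambda)$ by solving
$$\min_{Q\in\mathcal Q}\ \mathrm{KL}(Q\,\|\,\Pi).\tag{1}$$
We ask whether the solution can have a location with exact zeros, as the Lasso does, while remaining an accurate approximation of $\Pi$.

**Existing Approaches and Their Limitations:** Posterior means under the Bayesian Lasso (Park and Casella, 2008) and the horseshoe (Carvalho et al., 2010) are not sparse. Zeros are obtained by post-processing (Hahn and Carvalho, 2015; Song and Liang, 2017), or by replacing the scales with point estimates (Tipping, 2001; Tew et al., 2022; Wycoff et al., 2024).

Standard VB does not remove the difficulty. It smooths the $\ell_1$ penalty (Zhang and Gao, 2020), and mean-field VB handles the dependence in shrinkage hierarchies poorly (Neville et al., 2014). Contraction rates are known for Student priors (Bai et al., 2020) and spike-and-slab priors (Ray and Szabó, 2022). Recent selection and normal approximation results for spike-and-slab VB select by thresholding inclusion probabilities (Li et al., 2026). Exact zeros do occur in VB for matrix factorization, where they come from the bilinear parameterization (Nakajima et al., 2013).

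**Motivation:** Wycoff et al. (2022) sought a Bayesian procedure with exact zeros, low bias, and the uncertainty quantification of horseshoe sampling, at the cost of an optimization. Their Theorem 4 asserts that (1) cannot induce sparsity when the prior and variational distributions are continuous. They therefore use a nonsmooth surrogate for the KL term. They close by asking how nonsmoothness could be justified within VB, suggesting other divergences or discontinuous priors.

**Outline of Contributions:** Section 2 introduces the *concentric* family and characterizes the priors for which (1) is exactly sparse (Theorem 1). This answers the question above and shows that the impossibility claim fails in its stated generality, even for the prior those authors use. Section 3 gives a dimension-free selection theorem for general likelihoods (Theorem 2). Section 4 treats high-dimensional regression. It gives guarantees for every design (Theorem 3), exact selection with vanishing divergence (Theorem 4), and an algorithm that reaches the global optimum (Theorem 5). The main text outlines each proof, and the Supplementary Material gives them in full.

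## 2 Variational Bayes with a Common Center

### 2.1 Background: Shrinkage Priors and Symmetric Families

The likelihood $L=e^{-\mathcal L}$ is positive and bounded. Under the prior $\Pi_0$, the pairs $(\beta_p,\lambda_p)$ are i.i.d. We have $\lambda_p\sim H$, and $\beta_p\mid\lambda_p$ has a density $f_{\lambda_p}$ that is even and nonincreasing on $(0,\infty)$. Write $f=\int f_\lambda\,dH$ and $m=\mathbb E_{\Pi_0}L$. Let $\pi$ be the density of $\Pi$ with respect to $d\beta\,dH^{\otimes P}$.

A law $Q$ is **concentric with center** $\eta$ if it is invariant under
$$R_\eta(\beta,\lambda)=(2\eta-\beta,\lambda).$$
The spread of $\beta$ may depend on $\lambda$, but its center may not. The center is a coordinatewise median, and it is the mean whenever the mean exists.

The *full family* contains all concentric laws. The *factorized family* also makes the pairs $(\beta_p,\lambda_p)$ independent. Both contain the usual mean-field laws with independent normal or Laplace coefficients. We write $\hat Q$ for any global minimizer of (1), $\hat\eta$ for its center, and $\Delta=\mathrm{KL}(\hat Q\|\Pi)$.

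The *linear model* has $\mathcal L(\beta)=\frac12\|y-X\beta\|^2$, with columns $X_p$ and $a_p=\|X_p\|^2>0$.

### 2.2 The Concentric Penalty

Everything except the center can be optimized in closed form. Put
$$k(u,t)=\int\sqrt{f_\lambda(u+t)f_\lambda(u-t)}\,dH(\lambda).$$

**Lemma 1.** *In the full family, the least divergence at center $\eta$ is $-\log\mathcal A(\eta)$, where $\mathcal A(\eta)=\int\sqrt{\pi\cdot\pi\circ R_\eta}$. When $\mathcal A(\eta)>0$, it is attained only by the density $\sqrt{\pi\cdot\pi\circ R_\eta}/\mathcal A(\eta)$.*

*In the linear model, the least divergence at center $\eta$ is $F(\eta)+\log m$, where*
$$F(\eta)=\tfrac12\|y-X\eta\|^2+G(\eta),\qquad G(\eta)=-\log\int e^{-u^\top Mu/2}\prod_p k(u_p,\eta_p)\,du\ \ge0.\tag{2}$$
*Here $M=X^\top X$ for the full family and $M=\mathrm{diag}(a_p)$ for the factorized family. An optimal center exists in each case.*

*Proof outline.* A concentric law is equally far from $\Pi$ and from its reflection. Average the two divergences. ∎

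### 2.3 Which Priors Give Exact Zeros

Define
$$D(t)=1-\int k(u,t)\,du,\qquad \kappa=\liminf_{t\downarrow0}\frac{D(t)}t .$$
Thus $D(t)$ is the squared Hellinger distance between the prior laws of $(\beta_p+t,\lambda_p)$ and $(\beta_p-t,\lambda_p)$.

**Theorem 1.** *Consider the linear model with any design and either family.*

1. *Suppose $\kappa>0$. Whenever $\eta_p=0$ and $G(\eta)<\infty$, we have $\liminf_{t\to0}[G(\eta+te_p)-G(\eta)]/|t|>0$. Moreover, $\hat\eta=0$ for all $y$ in a neighborhood of the origin.*
2. *Suppose $\kappa=0$. For almost every $y$, zero is not an optimal center. If $X_p$ is outside the span of the other columns, then for almost every $y$ no optimal center has $\eta_p=0$.*

*Proof outline.* Along each coordinate, $e^{-G}$ is a smooth even function minus a term of the order of $D$. ∎

**Corollary 1.**

1. *Let $f_\lambda$ be normal or Laplace with inverse scale $\tau\lambda$. Then $\kappa>0$ if and only if $\liminf_{x\to\infty}x^{-1}\mathbb E\min(\lambda^2,x^2)>0$. If $H(\lambda>x)\asymp x^{-\gamma}$, then $\kappa=\infty$ for $\gamma<1$, $0<\kappa<\infty$ for $\gamma=1$, and $\kappa=0$ for $\gamma>1$.*
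2. *If $H$ is a point mass and $f$ is bounded, then $\kappa>0$ if and only if $f$ has a jump on $(0,\infty)$.*

**Remark 1.** The half-Cauchy law has $\gamma=1$. Hence the horseshoe and the Laplace–half-Cauchy prior of Wycoff et al. (2022) both give exact zeros, although the prior and variational densities of $(\beta,\lambda)$ are continuous. The impossibility argument infers smoothness from the fact that the penalty is an integral. That conclusion is correct for their Laplace variational family, but differentiation under the integral sign fails here at $\eta_p=0$. The normal mixture of Park and Casella has $\gamma=2$ and is not sparse.

**Comparison to Other Uses of Symmetry:** Beran (1978) estimated a location by minimizing the Hellinger distance between a density estimate and its reflection. Pozza et al. (2024) symmetrize a posterior arithmetically about a given point in order to correct skewness. Linear or faster growth of squared Hellinger distance at jumps and poles is classical in nonregular estimation (Ibragimov and Has'minskii, 1981). Theorem 1 shows that the same nonregularity, in the prior, governs variational sparsity.

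## 3 The Concentric Horseshoe

From now on $\tau\ge1$, $f_\lambda=\mathrm N(0,(\tau\lambda)^{-2})$, and $H$ has a density satisfying
$$h(\lambda)\asymp(1+\lambda^2)^{-1},\qquad\lambda>0.\tag{H}$$
This includes the horseshoe. It also includes the Laplace–half-Cauchy prior, written as a normal mixture in which $\lambda$ is a half-Cauchy variable divided by an independent Rayleigh variable. Constants $c,C>0$ depend only on $h$ and on quantities declared fixed.

### 3.1 Basic Properties of the Penalty

We have $\sqrt{f_\lambda(u+t)f_\lambda(u-t)}=f_\lambda(u)e^{-\tau^2\lambda^2t^2/2}$. Put $\Lambda=\mathrm{diag}(\tau\lambda_p)$. In the linear model, the best law at center $\eta$ has $\beta\mid\lambda\sim\mathrm N(\eta,(M+\Lambda^2)^{-1})$, and
$$e^{-G(\eta)}=\mathbb E_H\Big[e^{-\|\Lambda\eta\|^2/2}\det(I+\Lambda^{-1}M\Lambda^{-1})^{-1/2}\Big].\tag{3}$$
Define
$$g_a(t)=-\log\mathbb E_H\Big[e^{-\tau^2\lambda^2t^2/2}\big(1+a(\tau\lambda)^{-2}\big)^{-1/2}\Big].$$
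Hadamard's inequality gives
$$\sum_pg_0(\eta_p)\le G(\eta)\le\sum_pg_{a_p}(\eta_p),\tag{4}$$
with equality on the right for the factorized family.

**Lemma 2.** *The following hold.*

1. *$g_a'(t)\ge g_0'(t)\ge c\tau/(1+\tau t)$ for $t>0$ and $a\ge0$.*
2. *For $a\in[0,2]$, we have $g_a(0)\le C/\tau$ and $\log(1+\tau|t|)-C\le g_a(t)\le\log\tau+2\log(1+|t|)+C$.*
3. *For $a\in[\frac12,2]$ and $|t|\ge1$, we have $|g_a'(t)|\le C/|t|$ and $|g_a''(t)|\le C/t^2$.*
4. *For $\tau|t|\ge1$, we have $f(t)\asymp1/(\tau t^2)$, $|(\log f)'(t)|\le C/|t|$ and $|(\log f)''(t)|\le C/t^2$.*

*Proof outline.* Substitute $x=\tau\lambda|t|$ and use (H). ∎

**Remark 2.** Let $Z$ be standard normal. For the horseshoe, the Cauchy characteristic function gives
$$g_0(t)=-\log\mathbb E\,e^{-\tau|Z||t|}.$$
This is a soft minimum of weighted $\ell_1$ penalties. A variable-coefficient $\ell_1$ penalty therefore arises from the exact KL divergence.

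### 3.2 Selection with General Likelihoods

Here we use the full family. We assume that $\mathcal L$ is continuously differentiable and that $\nabla\sqrt L$ is bounded. We consider two cases.

* **Convex case:** $\mathcal L$ is convex, and $B_p=(\mathbb E_\Pi(\partial_p\mathcal L)^2)^{1/2}$. Examples are linear, logistic and Poisson regression.
* **Lipschitz case:** $B_p=\sup|\partial_p\mathcal L|<\infty$. Examples are Cauchy regression and log-link zero-inflated negative binomial regression, with nuisance parameters fixed.

**Lemma 3.** *Suppose $\hat\eta_p\ne0$. In the convex case,*
$$|\mathbb E_{\hat Q}\,\partial_p\mathcal L|\ge g_0'(|\hat\eta_p|).$$
*In the linear model this reads $|X_p^\top(y-X\hat\eta)|\ge g_0'(|\hat\eta_p|)$, and it holds for both families. In the Lipschitz case, $6B_p\ge\hat Q(\tau\lambda_p\ge B_p)\,g_0'(|\hat\eta_p|)$.*

*Proof outline.* Stationarity equates the size of the expected score with $\tau^2|\hat\eta_p|\mathbb E_{\hat Q}\lambda_p^2$. Compare this moment with its value under a flat likelihood. ∎

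**Theorem 2.** *In either case, suppose $\|\Pi-Q^\circ\|_{\rm TV}\le\delta\le1/100$ for some concentric $Q^\circ$. Then $\Delta\le-\log(1-2\delta)$. Moreover, $\hat\eta_p=0$ for every $p$ such that $(\beta_p,\lambda_p)$ has its prior law under $Q^\circ$ and $\tau>CB_p$. The constant $C$ depends only on $h$.*

*Proof outline.* Such a coordinate has median $O(1/\tau)$. At that scale, Lemma 3 requires a score of order $\tau$. ∎

The hypothesis follows from the usual oracle approximation of the marginal posterior $\Pi_\beta$.

**Corollary 2.** *Along a sequence of such problems, suppose there are $S\subseteq\{1,\dots,P\}$, $b\in\mathbb R^S$ and $\Sigma\succ0$ such that*
$$\big\|\Pi_\beta-\mathrm N(b,\Sigma)\otimes f^{\otimes S^c}\big\|_{\rm TV}\to0.\tag{5}$$
*Suppose also that $\sum_{p\in S}\Sigma_{pp}/b_p^2\to0$, $\tau\min_S|b_p|\ge2$, and $\max_{p\notin S}B_p=o(\tau)$. Then $\Delta\to0$ and $\|\Sigma^{-1/2}(\hat\eta_S-b)\|\to0$. Eventually, every optimal center has support $S$.*

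**Remark 3.** The oracle theorem of Wycoff et al. (2022) concerns some local minimizer of a penalized likelihood in fixed dimension. Corollary 2 concerns every global minimizer of the variational problem, in any dimension.

## 4 High-Dimensional Regression

Let $y=X\beta_0+\xi$ with $\xi\sim\mathrm N(0,I_n)$, $n\le P$ and $P\to\infty$. The vector $\beta_0$ has support $S$ of size $r\ge1$, and $\|\beta_0\|_\infty\le P^K$. We take $\tau=P^\alpha$, with $K$ and $\alpha$ fixed. Columns are scaled to have norm about one or less, so coefficients are measured on the scale of standard errors.

### 4.1 Arbitrary Designs

**Theorem 3.** *Let $X$ be any design with $0<a_p\le1$, and let $\alpha\ge7$. With probability tending to one, both families satisfy*
$$\|\hat\eta\|_0\le Cr,\qquad\|X(\hat\eta-\beta_0)\|^2\le Cr\log P,\qquad\Delta\le Cr\log P .$$
*On the same event, every $Q$ under which $\beta$ and $\lambda$ are independent has*
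$$\mathrm{KL}(Q\|\Pi)\ge cP-C(n+r\log P).$$

*Proof outline.* By Lemma 3, each selected coordinate costs a multiple of $\log P$. We then argue as for concave penalties (Zhang and Zhang, 2012). Independence costs a constant in every coordinate. ∎

### 4.2 Recovering the Support and the Posterior

We consider two settings.

* **(A) Correlated fixed design.** Here $\alpha\ge10$, $0<a_p\le1$, and $\phi>0$ is fixed. For a sufficiently large $C_1=C_1(\alpha,K,\phi)$, we have $\min_S\beta_{0p}^2\ge C_1\log P$, and $\|Xv\|^2\ge\phi\|v\|^2$ whenever $\|v\|_0\le C_1r$.
* **(B) Gaussian design.** The entries of $X$ are i.i.d. $\mathrm N(0,1/n)$ and independent of $\xi$. Also $r\log P=o(n)$, $\alpha>1$, and $\min_S\beta_{0p}^2\ge(2\alpha+\varepsilon)\log P$ for a fixed $\varepsilon>0$.

Put $M_S=X_S^\top X_S$, and let $b=M_S^{-1}X_S^\top y$ be the oracle least squares estimate.

**Theorem 4.** *Assume (A) or (B), and assume $\sum_{p\in S}\beta_{0p}^{-2}\to0$. For the full family:*

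1. *Every optimal center has support exactly $S$, with probability tending to one.*
2. *$\mathrm{KL}(\hat Q\|\Pi)\to0$ in probability.*
3. *$\|\hat\eta_S-b\|\to0$ and $\|\hat Q_{\beta_S}-\mathrm N(b,M_S^{-1})\|_{\rm TV}\to0$ in probability.*

*Proof outline.* We prove (5) by a first-moment bound on the posterior normalizing constant, and then apply Corollary 2. ∎

**Remark 4.** The divergence in part 2 is the total over all $2P$ unknowns. Since $b\mid X\sim\mathrm N(\beta_{0S},M_S^{-1})$, part 3 gives asymptotically nominal coverage for equal-tailed credible intervals of active coefficients.

**Remark 5.** As $\alpha\downarrow1$, the signal constant in (B) approaches 2, and no method improves on this. Take $r=1$ with a uniformly random position. The information in the data about that position is at most $\frac n2\log(1+\beta_{0p}^2/n)\le\beta_{0p}^2/2$. Fano's inequality then rules out consistent selection when $\beta_{0p}^2\le(2-\varepsilon)\log P$.

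**Remark 6.** The closest precedent for (5) is Song and Liang (2017), following Castillo et al. (2015) for spike-and-slab priors. Song and Liang work in a setting like (A), and they also allow an unknown noise variance. For Cauchy tails they take the prior scale below $P^{-3}$, leave the signal constant unspecified, and select by thresholding. Setting (B) allows scale $P^{-\alpha}$ for every $\alpha>1$ and gives the sharp constant.

### 4.3 Reaching the Global Optimum with the prox Operator

The factorized objective involves only one-dimensional integrals. Its proximal gradient iteration is
$$z_p=\eta_p+\frac{X_p^\top(y-X\eta)}{a_p},\qquad\eta_p^{\rm new}=\mathrm{prox}_p(z_p):=\operatorname*{argmin}_t\Big\{\frac{a_p}2(t-z_p)^2+g_{a_p}(t)\Big\}.\tag{6}$$
We start it at the Lasso. Refining a convex pilot estimate in this way follows Fan et al. (2014) and Ndaoud and Tsybakov (2020).

**Theorem 5.** *Assume (B), $\sum_S\beta_{0p}^{-2}\to0$ and $r^2\log P=o(n)$. Then all conclusions of Theorem 4 hold for the factorized family.*

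*Start (6) at a minimizer of $\frac12\|y-X\beta\|^2+4\sqrt{\log P}\,\|\beta\|_1$. With probability tending to one, the optimal center is unique, every subsequent iterate has support $S$, and each step at least halves the $\ell_1$ distance to the optimum.*

*Proof outline.* Factorizing costs only a log-determinant on $S$. Near $\beta_0$, the map (6) is a contraction. ∎

## 5 Discussion and Future Work

Exact zeros in VB need neither a surrogate objective nor an atom in the prior. They appear when the spread of a coefficient may depend on its local scale while its center may not, provided $\kappa>0$. Under the conditions of Theorem 5, a Lasso fit followed by proximal gradient descent returns a distribution with an exactly sparse center and vanishing divergence from the horseshoe posterior.

The results have limits. We fix $\tau$ and the noise variance. The condition $\sum_S\beta_{0p}^{-2}\to0$ allows only $o(\log P)$ signals near the detection threshold. Intervals for excluded coefficients have the width of the prior, as they do under the exact posterior, so coverage is not uniform over weak signals. We also prove no algorithmic guarantee for the full family. Extending Theorem 5 to correlated designs, and extending the criterion of Theorem 1 to group and low-rank priors, remain open.

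---

# Supplementary Material

## S1 Extended Proofs for Section 2

**Proof of Lemma 1.** Let $Q$ be concentric at $\eta$. We may assume that it has a density $q$, since otherwise the divergence is infinite. The map $R_\eta$ preserves both $Q$ and the base measure. So $Q$ has the same divergence from $\pi$ and from $\pi\circ R_\eta$. Averaging gives
$$\mathrm{KL}(Q\|\Pi)=\mathbb E_Q\log\frac q{\sqrt{\pi\cdot\pi\circ R_\eta}}=\mathrm{KL}(Q\|Q_\eta)-\log\mathcal A(\eta),$$
where $Q_\eta$ is the stated law, which is concentric. If $\mathcal A(\eta)=0$, the divergence is infinite.

In the linear model, $\sqrt{L(\eta+u)L(\eta-u)}=L(\eta)e^{-\|Xu\|^2/2}$. This gives (2) for the full family. For the factorized family, use
$$\mathrm{KL}(Q\|\Pi)=\mathbb E_Q\mathcal L+\mathrm{KL}(Q\|\Pi_0)+\log m.\tag{S1}$$
The variables $u_p=\beta_p-\eta_p$ are independent and symmetric, so $\mathbb E_Q\mathcal L=\mathcal L(\eta)+\frac12\sum_pa_p\mathbb Eu_p^2$. The problem splits into coordinates, and the same averaging identity solves each one.

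Finally, $\mathcal A$ and $e^{-G}$ are inner products, with bounded weights, of translates of $L^2$ functions. They are therefore continuous and vanish at infinity. Both are positive at zero, so the optima are attained. ∎

**Proof of Theorem 1.** Fix $p$ and $\eta_{-p}$. Let $\Psi(t)$ be the value of $e^{-G}$ at $\eta_p=t$. Then $\Psi(t)=\int w(u)k(u,t)\,du$, where
$$w(u_p)=\int e^{-u^\top Mu/2}\prod_{q\ne p}k(u_q,\eta_q)\,du_{-p}.$$
The function $k$ is even in each argument, and $\int k\,du\le1$. Hence $w$ is even and $0\le w\le1$. The inequality $(Mu)_p^2\le a_pu^\top Mu$ also gives $|w''|\le a_p$.

Put $d(u,t)=\frac12[f(u+t)+f(u-t)]-k(u,t)$. This function is nonnegative and integrates to $D(t)$. Since $|\frac12[w(u+t)+w(u-t)]-w(u)|\le a_pt^2/2$, we obtain
$$\Big|\Psi(0)-\Psi(t)-\int w(u)d(u,t)\,du\Big|\le a_pt^2/2.\tag{S2}$$

*Part 1.* Let $0<t<u_0$. Monotonicity of $f_\lambda$ and the inequality $(\sqrt x-\sqrt{x'})^2\le|x-x'|$ give
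$$\int_{|u|>u_0}d(u,t)\,du\le\int_{u_0-t}^{u_0+t}f\le2tf(u_0-t).$$
Choose $\kappa'\in(0,\kappa)$, and choose $u_0>1$ with $2f(u_0-1)\le\kappa'/2$. For small $|t|$,
$$\int w\,d\ge\tfrac12\kappa'|t|\min_{|u|\le u_0}w(u).$$
The function $w$ is jointly continuous in $(u,\eta_{-p})$, and it is positive when $\Psi(0)>0$. So (S2) yields, for some $c'>0$ and all small $|t|$,
$$G(t,\eta_{-p})-G(0,\eta_{-p})\ge c'|t|.\tag{S3}$$
This holds locally uniformly in $\eta_{-p}$ on the set where $\Psi(0)>0$, which proves the first claim.

Next, for $\eta\ne0$,
$$e^{-G(\eta)}<\mathbb E_{\Pi_0}e^{-(\beta+\eta)^\top M(\beta+\eta)/2}\le e^{-G(0)}.$$
The first step is the arithmetic–geometric mean inequality. It is strict because a probability density cannot be periodic. For the second step, the prior of $\beta$ is a mixture of uniform laws on centered boxes. The integral of an even log-concave function over a translate of such a box is largest at zero translation (Anderson, 1955).

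Thus zero is the unique minimizer of $G$. Since $G(\hat\eta)\le G(0)+\|y\|^2/2$, and $e^{-G}$ is continuous and vanishes at infinity, all optimal centers tend to zero as $y\to0$. For small $y$, (S3) gives
$$F(\hat\eta)-F(0,\hat\eta_{-p})\ge|\hat\eta_p|\big(c'-|X_p^\top(y-X_{-p}\hat\eta_{-p})|\big).$$
The last factor is positive, so $\hat\eta_p=0$ for every $p$.

*Part 2.* Take $t_j\downarrow0$ with $D(t_j)=o(t_j)$. By (S2), $\Psi(\pm t_j)=\Psi(0)+o(t_j)$. Any optimal center with $\eta_p=0$ must therefore satisfy
$$X_p^\top(y-X\eta)=0.\tag{S4}$$
In particular, zero can be optimal only on the null set $\{X^\top y=0\}$.

If $X_p$ is outside the span of the other columns, choose $v$ with $X^\top v=e_p$. Replacing $y$ by $y+sv$ adds $-s\eta_p$ and a constant to $F$. Suppose optimal centers with $\eta_p=0$ exist at two values of $s$. They minimize the same restricted problem, so either center is optimal at both values. But (S4) can hold for a given center at only one value of $s$.

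The exceptional set of $y$ therefore meets each line parallel to $v$ at most once. It is a projection of a closed set, hence measurable, and it is null by Fubini's theorem. ∎

**Proof of Corollary 1.** In part 1, direct integration gives $D(t)=\mathbb E\chi(\tau\lambda t)$ for $t>0$. Here $\chi(x)=1-e^{-x^2/2}$ in the normal case and $\chi(x)=1-(1+x)e^{-x}$ in the Laplace case. Both are of order $\min(x^2,1)$. With $x=1/(\tau t)$,
$$\frac{D(t)}t\asymp\frac\tau x\,\mathbb E\min(\lambda^2,x^2)=\frac{2\tau}x\int_0^xsH(\lambda>s)\,ds,$$
and the claims follow.

In part 2, a jump of size $J$ in $\sqrt f$ gives $D(t)\ge J^2t$ for small $t$. If there is no jump, set $f(0)=f(0+)$. Then $\sqrt f$ is uniformly continuous and has bounded variation. The difference $\sqrt{f(\cdot+t)}-\sqrt{f(\cdot-t)}$ is thus $o(1)$ in $L^\infty$ and $O(t)$ in $L^1$. Hence $D(t)=o(t)$. ∎

## S2 Extended Proofs for Section 3

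**Proof of Lemma 2.** Put $s=\tau|t|$ and $I_j=\int\lambda^je^{-s^2\lambda^2/2}h(\lambda)\,d\lambda$. By (H),
$$I_0\asymp(1+s)^{-1},\qquad I_2\asymp s^{-1}(1+s)^{-2}.$$
We have $g_0=-\log I_0$ and, for $t>0$, $g_0'=\tau sI_2/I_0$. The factor $(1+a(\tau\lambda)^{-2})^{-1/2}$ is at most one and is nondecreasing in $\lambda$. Including it can only raise the penalty and the tilted mean of $\lambda^2$. This proves item 1 and the lower bound in item 2.

For the upper bound, restrict the integral to $1\le\tau\lambda(1+|t|)\le2$. This set has mass at least $c/(\tau(1+|t|))$, and the integrand on it is at least $c/(1+|t|)$. Also,
$$1-e^{-g_a(0)}\le\mathbb E\min(1,(\tau\lambda)^{-2})\le C/\tau.$$
Since $g_a(0)$ is bounded for $\tau\ge1$, this gives $g_a(0)\le C/\tau$.

Both $e^{-g_a}$ and $f$ are mixtures of $e^{-\tau^2\lambda^2t^2/2}$. With $x=s\lambda$, their first two logarithmic derivatives are $-\mathbb Ex^2/t$ and $(\mathrm{Var}(x^2)-\mathbb Ex^2)/t^2$. The density of $x$ is proportional, respectively, to
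$$xe^{-x^2/2}(a+x^2/t^2)^{-1/2}h(x/s)\qquad\text{and}\qquad xe^{-x^2/2}h(x/s).$$
In the stated ranges, both expressions are at most $Cxe^{-x^2/2}$ and have integral at least $c$. So the moments are bounded. Finally, $\sqrt{2\pi}\,\tau t^2f(t)$ equals the integral of the second expression. This proves items 3 and 4. ∎

**Proof of Lemma 3.** With $(u,\lambda)\sim\Pi_0$,
$$m\,\mathcal A(\eta)=\mathbb E\Big[e^{-\|\Lambda\eta\|^2/2}\sqrt{L(\eta+u)L(\eta-u)}\Big].$$
Near a point with $\eta_p\ne0$, the $\eta_p$-derivative of the integrand is uniformly bounded. Differentiating at the optimum and using the symmetry of $\hat Q$ gives
$$\tau^2\hat\eta_p\,\mathbb E_{\hat Q}\lambda_p^2=-\mathbb E_{\hat Q}\,\partial_p\mathcal L.\tag{S5}$$

Let $\nu$ be the law with density proportional to $e^{-\tau^2\lambda^2\hat\eta_p^2/2}h(\lambda)$. Then $\tau^2|\hat\eta_p|\mathbb E_\nu\lambda^2=g_0'(|\hat\eta_p|)$. Under $\hat Q$, the law of $\lambda_p$ is $\nu$ reweighted by $W(\lambda)=\mathbb E\,w(Z/(\tau\lambda))$, where
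$$w(u_p)=\mathbb E_{u_{-p},\lambda_{-p}}\Big[\prod_{q\ne p}e^{-\tau^2\lambda_q^2\hat\eta_q^2/2}\sqrt{L(\hat\eta+u)L(\hat\eta-u)}\Big].$$

In the convex case, the square root is even and log-concave in $u$. Marginals of log-concave functions are log-concave (Prékopa, 1973). So $w$ is a mixture, over $\lambda_{-p}$, of even log-concave functions. Hence $w$ is nonincreasing in $|u_p|$, $W$ is nondecreasing, and $\mathbb E_{\hat Q}\lambda_p^2\ge\mathbb E_\nu\lambda^2$. Now apply (S5). For the factorized linear model, use stationarity of $F$ and Lemma 2(1).

In the Lipschitz case, $|\log(w(u)/w(0))|\le B_p|u|$. On $\{\tau\lambda\ge B_p\}$, the ratio $W/w(0)$ therefore lies in $[\mathbb Ee^{-|Z|},\mathbb Ee^{|Z|}]\subset[\frac12,3]$. Consequently,
$$\mathbb E_{\hat Q}[\lambda_p^2\mid\tau\lambda_p\ge B_p]\ge\tfrac16\mathbb E_\nu[\lambda^2\mid\tau\lambda\ge B_p]\ge\tfrac16\mathbb E_\nu\lambda^2 .$$
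Together with (S5), this proves the claim. ∎

**Proof of Theorem 2.** Let $R$ be the reflection that preserves $Q^\circ$. Then
$$\mathcal A(\hat\eta)\ge\int\min(\pi,\pi\circ R)\ge1-2\delta,$$
which bounds $\Delta$. Pinsker's inequality gives $\|\hat Q-Q^\circ\|_{\rm TV}\le\delta+\sqrt{\Delta/2}<1/8$.

Choose $t_0$, depending only on $h$, such that $\{\tau|\beta_p|\ge t_0\}$ and $\{\lambda_p<1/t_0\}$ each have prior probability at most $1/4$. For a coordinate $p$ as in the statement, each has $\hat Q$-probability below $3/8$. By symmetry, $\hat Q(|\beta_p|\ge|\hat\eta_p|)\ge1/2$. Hence $\tau|\hat\eta_p|<t_0$. If $\hat\eta_p\ne0$, then
$$g_0'(|\hat\eta_p|)\ge c\tau/(1+t_0).\tag{S6}$$

In the convex case, Cauchy–Schwarz and Lemma 1 give $\mathbb E_{\hat Q}|\partial_p\mathcal L|\le B_p/\mathcal A(\hat\eta)\le2B_p$. In the Lipschitz case, $\tau>t_0B_p$ implies $\hat Q(\tau\lambda_p\ge B_p)\ge1/2$. In both cases Lemma 3 gives $g_0'(|\hat\eta_p|)\le12B_p$. This contradicts (S6) when $C$ is large. ∎

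**Proof of Corollary 2.** Given $\beta$, the posterior makes the $\lambda_p$ independent, with densities $h(\lambda\mid\beta_p)=f_\lambda(\beta_p)h(\lambda)/f(\beta_p)$. The Hellinger affinity of $h(\cdot\mid t)$ and $h(\cdot\mid b_p)$ is
$$f\Big(\sqrt{(t^2+b_p^2)/2}\Big)\Big/\sqrt{f(t)f(b_p)}.$$
By Lemma 2(4), the second derivative of $x\mapsto\log f(\sqrt x)$ is $O(x^{-2})$ when $\tau\sqrt x\ge1$. So the squared Hellinger distance is at most $C(t-b_p)^2/b_p^2$ when $|t-b_p|\le|b_p|/2$. The same bound is trivial for other $t$.

Construct $Q^\circ$ from $\Pi$ in two steps. First replace $\Pi_\beta$ by its approximation in (5). Then, for $p\in S$, replace $h(\cdot\mid\beta_p)$ by $h(\cdot\mid b_p)$. Squared Hellinger distance is subadditive over products, so the second step costs at most $C\sum_S\Sigma_{pp}/b_p^2$ in that distance. Hence $\|\Pi-Q^\circ\|_{\rm TV}\to0$.

The law $Q^\circ$ is concentric at $(b,0)$, and the coordinates outside $S$ have their prior law. Theorem 2 gives $\Delta\to0$ and, eventually, $\hat\eta_{S^c}=0$.

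The marginal $\hat Q_{\beta_S}$ is symmetric about $\hat\eta_S$ and approaches $\mathrm N(b,\Sigma)$ in total variation. So $\mathrm N(b,\Sigma)$ and $\mathrm N(2\hat\eta_S-b,\Sigma)$ approach each other, which forces $\|\Sigma^{-1/2}(\hat\eta_S-b)\|\to0$. In particular, $\hat\eta_p/b_p\to1$ uniformly on $S$. ∎

## S3 Extended Proofs for Section 4

We use the bound $\Pr(\chi_j^2\ge x)\le2^{j/2}e^{-x/4}$. It gives $\|\xi\|^2\le2n+4\log P$ with probability tending to one. Given deterministic subspaces $E_T$ of dimension at most $|T|$, a union bound also gives, with probability tending to one,
$$\|\mathrm{proj}_{E_T}\xi\|^2\le5|T|\log P\quad\text{for all }T\subseteq\{1,\dots,P\}.\tag{S7}$$
Whenever $\max_pa_p\le2$ and $\alpha\ge1$, Lemmas 1 and 2 and (4) give, for either family,
$$-\log m\le F(\hat\eta)\le F(\beta_0)\le\tfrac12\|\xi\|^2+Cr\log P.\tag{S8}$$

**Proof of Theorem 3.** By (S8), $\|y-X\hat\eta\|\le P$ for large $P$. If $\hat\eta_p\ne0$, Lemmas 2 and 3 give $1+\tau|\hat\eta_p|\ge c\tau/P$. Hence
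$$g_0(\hat\eta_p)\ge(\alpha-1)\log P-C\ge5.5\log P.$$

Put $j=\|\hat\eta\|_0$ and $v=X(\hat\eta-\beta_0)$. Apply (S7) to the spans of sets of columns. From $F(\hat\eta)\le F(\beta_0)$,
$$\tfrac12\|v\|^2+5.5j\log P\le\langle\xi,v\rangle+Cr\log P\le\tfrac14\|v\|^2+5(j+r)\log P+Cr\log P.$$
This gives the first two bounds.

The variable $me^{\|\xi\|^2/2}$ is a mixture of likelihood ratios, so it has mean one. It is at most $P$ with probability at least $1-1/P$. By (S8), $\Delta=F(\hat\eta)+\log m\le Cr\log P$.

Under the prior, $\tau\beta_p$ and $\lambda_p$ are dependent, and their joint law does not involve $\tau$. Product laws form a closed set in total variation. By Pinsker's inequality, every product law has divergence at least some $c>0$ from this joint law. Since $\Pi_0$ is a product over $p$, $\mathrm{KL}(Q\|\Pi_0)$ is at least the sum of the $P$ marginal divergences. So it is at least $cP$ when $\beta$ and $\lambda$ are independent under $Q$. Now apply (S1) and (S8). ∎

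Theorem 4 needs one estimate on the prior near the active coefficients. Define
$$V(s,\Sigma)=\mathbb E\prod_{p\in S}\frac{f(b_p+u_p)}{f(b_p)},\qquad u\sim\mathrm N(s,\Sigma).$$

**Lemma 4.** *Suppose $\sum_Sb_p^{-2}\to0$ and $\Sigma\succeq\omega^{-2}I$. Then eventually $V(s,\Sigma)\le\prod_S(C\omega\tau b_p^2)$. Fix also $\gamma\in(0,\frac12]$, $\sigma>0$ and $0<\theta<\sigma^{-2}$. Uniformly over $s$ and over such $\Sigma$ with $\Sigma\preceq\sigma^2I$,*
$$V(s,\Sigma)\le(1+o(1))\,e^{\theta\|s\|^2/\gamma}\prod_{p\in S}\Big[1+C\omega\tau b_p^2e^{-\theta(1-\gamma)^3b_p^2/2}\Big].$$

*Proof.* The normal density is at most $\omega^r$, the density $f$ integrates to one, and $1/f(b_p)\le C\tau b_p^2$. This gives the first bound.

Put $\ell_p=(\log f)'(b_p)$ and $E=\mathrm{diag}(C_\gamma/b_p^2)$, with $C_\gamma$ a large constant. Then $\|\ell\|\to0$ and $\operatorname{tr}E\to0$. Let $\psi_p(u)=\ell_pu+E_{pp}u^2/2$. We claim that
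$$\frac{f(b_p+u)}{f(b_p)}\le e^{\psi_p(u)}\Big[1+C\tau b_p^2f(b_p+u)\mathbf 1\{|u|\ge(1-\gamma)|b_p|\}\Big].\tag{S9}$$
For $|u|<(1-\gamma)|b_p|$, this follows from Taylor's theorem and Lemma 2(4). For other $u$, it holds because $\psi_p(u)\ge0$.

Multiplying the $\mathrm N(s,\Sigma)$ density by $e^{\sum\psi_p}$ gives a multiple of the $\mathrm N(\tilde s,\tilde\Sigma)$ density, where
$$\tilde\Sigma=(\Sigma^{-1}-E)^{-1},\qquad\tilde s=s+\tilde\Sigma(\ell+Es).$$
The multiple is
$$\det(I-\Sigma E)^{-1/2}\exp\Big(\ell^\top s+\tfrac12s^\top Es+\tfrac12(\ell+Es)^\top\tilde\Sigma(\ell+Es)\Big)=e^{o(1)(1+\|s\|^2)}.$$
Eventually $\omega^{-2}I\preceq\tilde\Sigma\preceq\theta^{-1}I$. Also $\|\tilde s\|^2\le\|s\|^2+o(1)(1+\|s\|^2)$.

For $T\subseteq S$, the marginal density of $u_T$ under this new normal law is at most $\omega^{|T|}e^{-\theta\|u_T-\tilde s_T\|^2/2}$. We have $\|u_T-\tilde s_T\|^2\ge(1-\gamma)\|u_T\|^2-\|\tilde s\|^2/\gamma$. So on the set where $|u_p|\ge(1-\gamma)|b_p|$ for all $p\in T$, that density is at most
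$$e^{\theta\|\tilde s\|^2/(2\gamma)}\prod_{p\in T}\omega e^{-\theta(1-\gamma)^3b_p^2/2}.$$
Multiply (S9) over $p$, expand the product over subsets $T$, and use $\int f=1$. ∎

**Proof of Theorem 4.**

*Step 1: reduction to a first moment.* In (A), $\phi I\preceq M_S\preceq rI$. In (B), standard Gaussian concentration gives $\|M_S-I\|\to0$ and $\max_p|a_p-1|\to0$ in probability. In both settings,
$$\mathbb E\Big[\sum_S(b_p/\beta_{0p}-1)^2\,\Big|\,X\Big]\le\|M_S^{-1}\|\sum_S\beta_{0p}^{-2}\to0.$$
We may therefore work on events where $b_p/\beta_{0p}\to1$ uniformly, $\|\xi\|^2\le2n+4\log P$, and the stated bounds on $M_S$ hold.

By (S1) with $Q=\Pi$, we have $\mathbb E_\Pi\mathcal L\le-\log m$. So (S8) gives
$$\max_pB_p^2\le2(\max_pa_p)\,\mathbb E_\Pi\mathcal L=O_{\Pr}(P\log P)=o_{\Pr}(\tau^2).$$
By Corollary 2, it remains to prove (5) in probability, with $\Sigma=M_S^{-1}$.

Let $\Gamma=\mathrm N(b,M_S^{-1})\otimes f^{\otimes S^c}$ and $\zeta=X_{S^c}\beta_{S^c}$. The density $d\Pi_\beta/d\Gamma$ is proportional to
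$$\rho=\prod_{p\in S}\frac{f(\beta_p)}{f(b_p)}\cdot\exp\Big(\langle y-X_S\beta_S,\zeta\rangle-\tfrac12\|\zeta\|^2\Big),$$
and $\|\Pi_\beta-\Gamma\|_{\rm TV}\le\int|\rho-1|\,d\Gamma$. Since $\rho\ge0$, it suffices to show that $\rho\to1$ in probability and that $\mathbb E\rho\le1+o(1)$. Here $\beta\sim\Gamma$, and in (B) we also average over $X_{S^c}$.

With $u=\beta_S-b$, the logarithm of the product in $\rho$ is $\ell^\top u+O(\sum_Su_p^2/b_p^2)$ on an event of probability tending to one. It therefore tends to zero in probability. We also record that $\|y-X_S\beta_S\|^2$ is distributed as $\mathrm{RSS}+\chi_r^2$, where $\mathrm{RSS}=\|y-X_Sb\|^2\le\|\xi\|^2$.

*Step 2: setting (A).* Let $T=\{p\notin S:|\beta_p|>P^{-3}\}$. Under $\Gamma$, indices enter $T$ independently, each with probability at most $CP^{3-\alpha}$. The other inactive coordinates contribute at most $P^{-2}$ to $\|\zeta\|$. Since $T$ is empty with probability tending to one, $\rho\to1$ in probability.

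Write $\zeta=\zeta^\perp-X_Ss$, with $\zeta^\perp$ orthogonal to the columns of $X_S$. Integrating $\rho$ over $\beta_S$ gives
$$\bar\rho=\exp\big(\langle\xi,\zeta^\perp\rangle-\tfrac12\|\zeta^\perp\|^2\big)\,V(s,M_S^{-1}).$$
Let $z=X_T\beta_T+X_Ss'$ be the component of $X_T\beta_T$ orthogonal to the columns of $X_S$. Both $\|\zeta^\perp-z\|$ and $\|s-s'\|$ are $O(P^{-2})$. So the exponent in $\bar\rho$ is at most $\langle\xi,z\rangle-\frac38\|z\|^2+o(1)$. For each $T$, the vector $z$ lies in a deterministic subspace of dimension at most $|T|$, and we work on the event (S7) for these subspaces.

Apply Lemma 4 with $\omega=P$, $\sigma^2=1/\phi$, $\gamma=\frac12$ and $\theta=\phi/32$. For large $C_1$, each factor in its product is eventually at most $1+b_p^{-2}$. Thus
$$V\le(1+o(1))e^{\phi\|s\|^2/16}\qquad\text{and}\qquad V\le P^{(\alpha+2K+2)r}.$$

If $|T|+r\le C_1r$, the eigenvalue condition gives $\phi\|s'\|^2\le\|z\|^2$. Hence $\phi\|s\|^2\le2\|z\|^2+o(1)$, and
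$$\bar\rho\le(1+o(1))e^{\langle\xi,z\rangle-\|z\|^2/4}\le(1+o(1))P^{5|T|}.$$
Otherwise $V\le P^{|T|}$ for large $C_1$, while $e^{\langle\xi,z\rangle-3\|z\|^2/8}\le P^{4|T|}$. The same bound on $\bar\rho$ follows. Therefore
$$\mathbb E\rho\le(1+o(1))\big(1+CP^{8-\alpha}\big)^P=1+o(1).$$

*Step 3: setting (B).* Put $n'=n-r$, so that $\mathrm{RSS}\sim\chi^2_{n'}$. Fix $J>0$, and condition on $(X_S,\xi)$ in the event $(\mathrm{RSS}-n')^2\le Jn'$. This event has probability at least $1-2/J$.

Given $\beta$, we have $\zeta\sim\mathrm N(0,vI_n)$ with $v=\|\beta_{S^c}\|^2/n$. Also
$$\mathbb E\min(1,nv)\le P\,\mathbb E\min(1,(\tau\lambda)^{-2})\le CP/\tau\to0.$$
Thus $nv\to0$ in probability. Since $\|y-X_S\beta_S\|^2=O_{\Pr}(n)$, it follows that $\rho\to1$ in probability.

Averaging over $\zeta$ raises the noise variance from $1$ to $1+v$. Integrating over $\beta_S$ next gives
$$\mathbb E\rho=\mathbb E_v\big[U(v)\,V(0,(1+v)M_S^{-1})\big],\qquad U(v)=(1+v)^{-n'/2}\exp\Big(\frac{v\,\mathrm{RSS}}{2(1+v)}\Big).$$
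With $x=v/(1+v)$, the inequality $\log(1-x)\le-x-x^2/2$ yields
$$\log U(v)\le\tfrac12(\mathrm{RSS}-n')x-\tfrac14n'x^2.\tag{S10}$$

Choose $\gamma>0$ so small that $\theta=1/(1+3\gamma)$ satisfies $\theta(1-\gamma)^3(2\alpha+\varepsilon)>2\alpha$. For $v\le\gamma$, apply Lemma 4 with $\omega=2$ and $\sigma^2=1+2\gamma$. Each factor in its product is eventually at most $1+b_p^{-2}$, so $V\le1+o(1)$ uniformly. For every $v$, its first bound gives $V\le P^{Cr}=e^{o(n)}$. We now use (S10) on three ranges.

* For $v\le1/n$, we have $UV\le1+o(1)$.
* For $1/n<v\le\gamma$, we have $UV\le2e^{J/4}$, and this range has probability tending to zero.
* For $v>\gamma$, we have $UV\le e^{-cn+o(n)}$.

Hence $\mathbb E\rho\le1+o(1)$. Since $J$ is arbitrary, (5) holds in probability. ∎

**Proof of Theorem 5.** Put $\mu=\max_{p\ne q}|X_p^\top X_q|/\min_pa_p$. Gaussian concentration gives $\mu=O_{\Pr}(\sqrt{\log P/n})$, so $r\mu\to0$ in probability. All statements below hold with probability tending to one.

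*Step 1: the cost of factorizing.* Let $\eta^*$ be an optimal center for the full family. By Theorem 4, it is supported on $S$. Let $\Omega$ be $M_S$ rescaled to have unit diagonal.

Oppenheim's inequality states that $\det(\Omega\odot B)\ge\det\Omega\prod_pB_{pp}$ for the entrywise product of positive semidefinite matrices (Horn and Johnson, 2013, §7.8). Take $B=I+vv^\top$ with $v_p=\sqrt{a_p}/(\tau\lambda_p)$. Then
$$\det(I+\Lambda^{-1}X^\top X\Lambda^{-1})\ge\det(I+\Lambda_S^{-1}M_S\Lambda_S^{-1})\ge\det\Omega\prod_S\big(1+a_p(\tau\lambda_p)^{-2}\big).$$
By (3) and Lemma 2(2), the factorized objective at $\eta^*$ exceeds the full objective by at most $CP/\tau-\frac12\log\det\Omega$. The matrix $\Omega-I$ has trace zero and Frobenius norm at most $r\mu$, so $-\log\det\Omega\le(r\mu)^2$. The factorized divergence therefore tends to zero.

Every factorized optimum is thus close in total variation to the law $Q^\circ$ from Corollary 2. A nonzero $\hat\eta_p$ with $p\notin S$ would satisfy (S6). But Lemma 3 and (S8) give $g_0'(|\hat\eta_p|)=O(\sqrt n)=o(\tau)$. So $\hat\eta_{S^c}=0$. The last paragraph of the proof of Corollary 2 gives the remaining conclusions of Theorem 4.

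*Step 2: the scalar proximal map.* Fix a small $\delta>0$, and let $a=a_p=1+o(1)$. Every minimizer $t$ in (6) lies between $0$ and $z$.

Suppose $z^2\le(2-\delta)\log\tau$. A nonzero minimizer would satisfy $a|z|\ge g_a'(|t|)\ge c\tau/(1+\tau|t|)$. Then $g_a(t)\ge(1-o(1))\log\tau$, which exceeds the cost $az^2/2+g_a(0)$ at zero. Hence $\mathrm{prox}_p(z)=0$.

Suppose $z^2\ge(2+\delta)\log\tau$. Comparison with $t=z$ gives
$$\tfrac a2(t-z)^2\le\log\tau+2\log(1+|z|)+C,$$
so $|t|\ge c_\delta|z|$. On $|t|\ge c_\delta\sqrt{\log\tau}$, Lemma 2(3) gives $g_a',g_a''=o(1)$. The equation $t+g_a'(t)/a=z$ therefore determines the minimizer uniquely. It also shows that $|\mathrm{prox}_p(z)-z|\le1$, and that $\mathrm{prox}_p$ is 2-Lipschitz on each of these two half-lines.

*Step 3: contraction.* Let $\mathcal B=\{\eta:\|\eta-\beta_0\|_1\le30r\sqrt{\log P}\}$. We have
$$z_p=\beta_{0p}+\frac{X_p^\top\xi}{a_p}+\sum_{q\ne p}\frac{X_p^\top X_q}{a_p}(\beta_{0q}-\eta_q).$$
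The last term is $o(\sqrt{\log P})$ uniformly on $\mathcal B$. The middle term is at most $(1+o(1))\sqrt{2\log P}$ in absolute value for all $p$. On $S$ it is also uniformly $o(|\beta_{0p}|)$, by Markov's inequality and $\sum_S\beta_{0p}^{-2}\to0$.

Since $\alpha>1$ and $\varepsilon>0$, we can choose $\delta$ so that the first case of Step 2 applies outside $S$, and the second applies on $S$ with the sign of $\beta_{0p}$. The new iterate has support $S$, and each active coordinate is within $2\sqrt{\log P}$ of $\beta_{0p}$. So (6) maps $\mathcal B$ into itself, with $\ell_1$ Lipschitz constant at most $2r\mu\le\frac12$.

By Step 1, every optimal center has $\|\hat\eta-\beta_0\|_1=O_{\Pr}(r)$, so it lies in $\mathcal B$. It minimizes $F$ in each coordinate, so it is the unique fixed point of (6) in $\mathcal B$.

It remains to check the starting point. Let $v$ be the Lasso error. Since $\|X^\top\xi\|_\infty\le2\sqrt{\log P}$, comparing the Lasso objective with its value at $\beta_0$ gives the usual cone bound $\|v\|_1\le4\|v_S\|_1$ (Bickel et al., 2009). The optimality conditions give $\|X^\top Xv\|_\infty\le6\sqrt{\log P}$. Hence
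$$\|v\|_1\le4r\big(7\sqrt{\log P}+\mu\|v\|_1\big),$$
and the Lasso lies in $\mathcal B$. ∎
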